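\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{\mathcal K^{L}_{\inf}}
\newcommand{\KU}{\mathcal K^{U}_{\inf}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathfrak d}
\newcommand{\Bm}{B_{\max}}
\newcommand{\LL}{\mathrm{LL}(\rho)}
\newcommand{\psum}{\sum_{i\in\{1,b\}}}

\title{Best arm identification in rare events:\\ a sharp cube-root remainder, uniformly in the rarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence best arm identification when the arms usually pay nothing and occasionally pay a large reward. Let $L=\log(1/\delta)$, and let $T^*L$ be the usual asymptotic lower bound on the sample complexity. Bhattacharjee, Vijayan and Juneja used a Poisson approximation to obtain a fast algorithm that comes close to this bound as $\delta\to0$ at a fixed rarity. We give a $\delta$-correct algorithm whose expected sample complexity is at most $T^*(L+CL^{1/3}+C\log\log(e^e/\rho))$ for every $\delta$. Here $\rho$ is the relative gap between the two best means, and $C$ does not depend on how rare the rewards are. The algorithm solves $O(\log L)$ allocation problems on average. We also show that, with three or more arms, no algorithm has a uniform remainder of smaller order than $L^{1/3}$.
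\end{abstract}

\section{Introduction}

An advertiser who compares several advertisements observes almost nothing most of the time. Few impressions are clicked, few clicks become sales, and those sales carry all the revenue. The simulation of highly reliable systems has the same feature. In such problems the reward probabilities are often much smaller than the error probability $\delta$ that the user tolerates. A guarantee should therefore survive when the reward probabilities tend to zero.

Bhattacharjee, Vijayan and Juneja (2023), referred to below as BVJ, formulated this as a best arm identification (BAI) problem. In their model arm $i$ pays a reward of order $\gamma^{-\alpha_i}$ with probability of order $\gamma^{\alpha_i}$, where $\gamma$ is small. Their algorithm TS(A) tracks the solution of a Poisson approximation to the lower bound problem. Their Theorem 3 states that it is $\delta$-correct and that
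\begin{equation}\label{eq:bvj}
\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\le \frac1{V_{TS(A)}(p)}.
\end{equation}
Here $V_{TS(A)}(p)$ is the information rate of the approximate weights, which is at most the optimal rate $V^*(p)$. Besides this loss in the constant, \eqref{eq:bvj} is a limit at fixed $\gamma$. The stopping threshold of TS(A) after $t$ samples contains the term $5\log(t+1)$. At the relevant times this term is of order at least $\log(1/\gamma)$, so for a given $\delta$ it dominates $\log(1/\delta)$ once rewards are rare enough.

\medskip\noindent\textbf{Related literature:}
Garivier and Kaufmann (2016) introduced Track-and-Stop and proved that it attains the rate $V^*$ in exponential families. Agrawal, Juneja and Glynn (2020) did the same for nonparametric classes. Jourdan et al.\ (2022) analysed top-two rules for bounded rewards, which are optimal given the fraction of samples assigned to the best arm. Jin et al.\ (2023) attain $V^*$ in exponential families with a bounded expected number of batches. These optimality statements are limits at a fixed instance.

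Bounds at finite $\delta$ with the optimal leading constant were proved for exponential families by Degenne, Koolen and M\'enard (2019) and by Poiani, Bernasconi and Celli (2025). Their remainders are of order at least $\sqrt{\log(1/\delta)}$, with coefficients that depend on the instance. Nguyen and Dam (2026) give a finite-$\delta$ analysis of a top-two rule for Bernoulli arms. The closest uniform result we know is that of Orabona (2026), who finds the leading term of the expected time to test one bounded mean, uniformly over alternatives. That problem involves no allocation of samples, and allocation is the source of our exponent $1/3$.

We borrow several tools and ideas. The dual form of $\mathcal K_{\inf}$ is due to Honda and Takemura (2010). Our threshold rests on an inequality of Ming et al.\ (2026). Allocation problems that account for samples already in hand appear in Agrawal et al.\ (2023). Steering several likelihood ratios so that they reach a threshold together goes back to Keener (1984) and Lalley and Lorden (1986). Stages that deliberately fall short of their target are used in multistage testing (Bartroff, 2007), and sampling until a total reward is reached is used by Dagum et al.\ (2000).

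\medskip\noindent\textbf{Contributions:}
Write $L=\log(1/\delta)$. Theorem~\ref{thm:upper} gives a $\delta$-correct algorithm which, in the model of BVJ, satisfies
\[
V^*(p)\,\E[\tau]\le L+C(L^{1/3}+1)\qquad\text{for all $\delta$ and all small $\gamma$},
\]
with $C$ independent of $\delta$, $\gamma$ and the $\alpha_i$. This replaces \eqref{eq:bvj} by a non-asymptotic bound with the optimal constant. The theorem holds on a larger class, which needs neither finite supports nor a parameter $\gamma$. The expected number of allocation problems solved is $O(\log L)$, whatever the rarity. Theorem~\ref{thm:lower} shows that on this class the remainder $L^{1/3}$ is of the best possible order when there are at least three arms.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lb} studies the lower bound problem and strengthens the lower bound. Section~\ref{sec:alg} presents the algorithm and its guarantee, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

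\section{Modelling Framework}\label{sec:model}

An instance $p=(p_1,\dots,p_K)$ consists of $K\ge2$ distributions, where $p_i$ is supported on $[0,B_i]$. The bounds $B_i$ are known, and $\Bm=\max_iB_i$. We label the means so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and call the arms $b\ne1$ challengers. An algorithm is \emph{$\delta$-correct} if, on every instance with a unique best arm, it stops at an almost surely finite time $\tau$ and names that arm with probability at least $1-\delta$.

Let $\KL(p_i,x)$ and $\KU(p_i,x)$ be the infima of $KL(p_i,p')$ over laws $p'$ on $[0,B_i]$ with mean at most $x$ and at least $x$, respectively. For an instance $p$ whose largest mean belongs to arm $a$, and for $n\in[0,\infty)^K$, put
\begin{equation}\label{eq:Z}
Z(p,n)=\min_{b\ne a}\ \inf_{x\ge0}\ \big[n_a\KL(p_a,x)+n_b\KU(p_b,x)\big].
\end{equation}
This function of $n$ is concave, nondecreasing and homogeneous of degree one. The right side of \eqref{eq:Z} vanishes if $a$ is not the unique best arm. Write $|n|=\sum_in_i$ and $\one=(1,\dots,1)$, and define
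\[
V^*(p)=\max_{|w|=1}Z(p,w),\qquad T^*=1/V^*(p).
\]
Every $\delta$-correct algorithm has $\E[\tau]\ge T^*\log(1/(2.4\delta))$ (Garivier and Kaufmann, 2016; Agrawal et al., 2020).

\subsection{The Rare Event Setting}

Let $\pi_i$ be the probability that arm $i$ pays a nonzero reward. Put
\[
\rho=(\mu_1-\mu_2)/\mu_1,\qquad \LL=\log\log(e^e/\rho)\ge1 .
\]

\begin{definition}
Let $\kappa\ge2$. An instance is \emph{$\kappa$-regular} if
\begin{enumerate}
\item[(i)] $\pi_i\le1-1/\kappa$ and $\mu_1\le(1-1/\kappa)B_i$ for every $i$;
\item[(ii)] $\pi_1B_1\le\kappa\mu_2$.
\end{enumerate}
\end{definition}

Condition (i) is a weak form of rarity. Condition (ii) says that $B_1$ is comparable to the average nonzero reward $\mu_1/\pi_1$ of the best arm, and that $\mu_2$ is comparable to $\mu_1$. In particular it gives $\mu_1\le\kappa\mu_2$. The bounds of the challengers may be arbitrarily loose. From now on, $c$ and $C$ denote positive constants that depend only on $K$ and $\kappa$ and may change from line to line.

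In the model of BVJ, arm $i$ pays $a_{ij}\gamma^{-\alpha_i}$ with probability $p_{ij}\gamma^{\alpha_i}$ for finitely many $j$, and zero otherwise. Its bound is $B_i=\bar B_i\gamma^{-\alpha_i}$. The means, $\rho$ and $\pi_1B_1=\bar B_1\sum_jp_{1j}$ do not depend on $\gamma$ or the $\alpha_i$. Hence one value of $\kappa$ serves for all $\gamma$ small enough that $\pi_i\le1/2$ and $B_i\ge2\mu_1$ for every $i$.

Some condition like (ii) is needed for a uniform bound. Let arm 1 pay $B_1=1/\pi$ with probability $\pi$, let arm 2 always pay zero, and let $B_2=2$. Splitting the infimum in \eqref{eq:Z} at $x=\sqrt\pi$ gives $V^*\ge c\pi\log(1/\pi)$ for small $\pi$. A $\delta$-correct algorithm names arm 1 after seeing only zeros with probability at most $\delta$, so $\E[\tau]\ge(1-2\delta)/\pi$. For $\delta<1/2$ it follows that $V^*\E[\tau]\to\infty$ as $\pi\to0$.

\section{Lower Bound Problem}\label{sec:lb}

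By homogeneity, $T^*=\min\{|n|:Z(p,n)\ge1\}$. Let $n^*$ be a minimizer. The first lemma records the optimality conditions of Glynn and Juneja (2004) in the form we need.

\begin{lemma}\label{lem:kkt}
Let $p$ be $\kappa$-regular, and write $f_1=\KL(p_1,\cdot)$ and $f_b=\KU(p_b,\cdot)$. There are $x_b\in(\mu_2,\mu_1)$, $s_b\in(0,1)$ and $q_b>0$, for $b\neq1$, such that
\begin{gather*}
n_1^*f_1(x_b)=1-s_b,\qquad n_b^*f_b(x_b)=s_b,\qquad n_1^*f_1'(x_b)+n_b^*f_b'(x_b)=0,\\
q_bf_b(x_b)=1,\qquad \textstyle\sum_bq_bf_1(x_b)=1 .
\end{gather*}
Consequently $n_b^*=q_bs_b$, $n_1^*=\sum_bq_b(1-s_b)$ and $\sum_bq_b=T^*$.
\end{lemma}

Thus $s_b$ is the share of the evidence against arm $b$ that comes from its own samples. The coordinates of $n^*$ can be of very different orders, as Theorem 2 of BVJ shows. We therefore compare allocations by
\[
\dd(n,n')=\sum_i\big(\sqrt{n_i}-\sqrt{n_i'}\big)^2 .
\]
Note that $\sqrt{\dd}$ is a metric and that $\dd(n,n')\le\sum_i|n_i-n_i'|$. In this metric the lower bound problem is well conditioned, uniformly in the rarity.

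\begin{lemma}\label{lem:growth}
If $p$ is $\kappa$-regular and $Z(p,n)\ge1$, then $\dd(n,n^*)\le C(|n|-|n^*|)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:kinf}. The next result limits how closely any algorithm can approach $T^*L$.

\begin{theorem}\label{thm:lower}
Let $K\ge3$. There are $c,\delta_0>0$, depending only on $K$, with the following property. For every $\delta<\delta_0$ and $0<\gamma\le L^{-2/3}/400$ there is a $2$-regular instance $p$, with $B_i=1$ and $\pi_i\le200\gamma L^{2/3}$ for all $i$ and with $\rho\ge L^{-1/3}/2$, on which every $\delta$-correct algorithm satisfies
\[
\E[\tau]\ge T^*\big(L+cL^{1/3}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The instance is chosen before the algorithm, so the bound applies even to a $\delta$-correct algorithm tuned to $p$. Multiplying all rewards and bounds by $1/\gamma$ makes the means of order one and changes nothing else.

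\subsection{Discussion on Theorem~\ref{thm:lower}}

The following heuristic explains the exponent. An algorithm wastes no samples only if its $K-1$ log-likelihood ratios reach $L$ together. The samples of challenger $b$ contribute about $s_bL$ to the $b$-th ratio, with noise of order $\sqrt{s_bL}$. Changing their number by a fraction $u$ cancels noise of size $us_bL$. It also moves the allocation off its optimum, which can cost $u^2L$. The loss is therefore about
\[
\big(\sqrt{s_bL}-us_bL\big)_++u^2L\ \le\ \frac1{4u}+u^2L .
\]
The choice $u=L^{-1/3}$ bounds this by a multiple of $L^{1/3}$ for every $s_b$. When $s_b$ is of order $L^{-1/3}$, no choice of $u$ does better. The instance in Theorem~\ref{thm:lower} has shares of this order, because its best arm is much rarer than its challengers.

\section{Lagged Track and Stop Algorithm}\label{sec:alg}

The algorithm, which we call LTS, first finds a block size $t$ of the order of $T^*$. It then counts samples in blocks, so its threshold does not involve the raw number of samples. In each round it plans the cheapest allocation that would let it stop if the current estimates were exact. It samples up to a point that lags behind this plan in the metric $\sqrt{\dd}$, and then shrinks the lag.

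LTS makes attempts at the levels $\Lambda=L+1,L+2,\dots$, each with fresh samples, until one of them names an arm. The attempt at level $\Lambda$ uses
\begin{gather*}
h=20+\lceil\Lambda^{1/3}\rceil,\qquad Q=h^6,\qquad \mathcal N=\{h,h+1,\dots,Q\}^K,\\
\beta=\Lambda+3\log(KQ),\qquad J=\lceil2\log_2h\rceil,\qquad \Delta_j=2^{J-j}h .
\end{gather*}
Inequalities, maxima and minima of vectors are coordinatewise.

\medskip\noindent\textbf{Algorithm 1} (one attempt of LTS).
\begin{enumerate}
\item \emph{Pilot.} Pull every arm once per round until the total reward is at least $\Bm$, and let $\sigma$ be the number of rounds. For $k=1,2,\dots$, draw $2^k\sigma$ fresh samples from every arm, until their empirical instance $\hat p$ satisfies
\[
Z(\hat p,2^k\sigma\one)\ge z_k:=h+8\log k .
\]
Set $t=\lceil2^k\sigma/z_k\rceil$ and discard the pilot data. Below, $\hat p^N$ is the empirical instance of the first $tN_i$ new samples of each arm $i$, and $\Psi^N(n)=Z(\hat p^N,tn)$.

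\item \emph{Tracking.} Sample up to $N^0=h\one$ blocks. For $j=0,\dots,J$:
\begin{enumerate}
\item Choose $n^j$ in $\{n\in\mathcal N:n\ge N^j,\ \Psi^{N^j}(n)\ge\beta\}$ with $|n^j|$ within $Kh$ of the minimum. If this set is empty, take $n^j=Q\one$.
\item Sample each arm $i$ up to $N_i^{j+1}=\max\Big\{N_i^j,\Big\lfloor\big(\sqrt{n_i^j}-\sqrt{\Delta_j}\big)_+^2\Big\rfloor\Big\}$ blocks.
\end{enumerate}

\item \emph{Stopping.} For $k=0,1,\dots$, sample up to $N=\min\{n^J+2^kh\one,\,Q\one\}$ blocks. If $\Psi^N(N)\ge\beta$, name the best arm of $\hat p^N$. Otherwise, if $N=Q\one$, abandon the attempt.
\end{enumerate}

The algorithm uses only $\delta$ and the bounds $B_i$. It does not know $\kappa$.

\subsection{$\delta$-correctness and sample complexity of LTS}

\begin{theorem}\label{thm:upper}
LTS is $\delta$-correct. For every $\delta\in(0,1)$ and every $\kappa$-regular instance,
\[
\E[\tau]\le T^*\Big(L+CL^{1/3}+C\,\LL\Big),
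\]
where $C$ depends only on $K$ and $\kappa$.
\end{theorem}

Appendices~\ref{app:correct} and~\ref{app:sample} contain the proof. Correctness holds on all instances, regular or not. An iterated logarithm of the gap is already unavoidable in one-sample testing (Farrell, 1964).

Since $\kappa$ and $\rho$ do not depend on $\gamma$ in the model of BVJ, we obtain the following.

\begin{corollary}
In the model of BVJ there is a constant $C'$, independent of $\delta$, $\gamma$ and the $\alpha_i$, such that LTS satisfies $V^*(p)\E[\tau]\le L+C'(L^{1/3}+1)$ whenever $\pi_i\le1/2$ and $B_i\ge2\mu_1$ for all $i$. In particular, $V^*(p)\E[\tau]/L\to1$ as $\delta\to0$, uniformly over such $\gamma$.
\end{corollary}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the order of the worst-case remainder.

\begin{corollary}
Fix $K\ge3$ and $\kappa\ge2$, and let $B_i=1$ for all $i$. As $\delta\to0$,
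\[
\inf_{\delta\text{-correct algorithms}}\ \ \sup_{p\ \kappa\text{-regular},\ \rho\ge1/L}\big(V^*(p)\E_p[\tau]-L\big)=\Theta(L^{1/3}).
\]
\end{corollary}

\subsection{Computational Cost}

The real relaxation of step 2(a) is a convex program in $K$ variables. It suffices to find a feasible point within $K(h-1)$ of its value and to round up. An attempt solves $J+1$ such programs. On a $\kappa$-regular instance, Appendix~\ref{app:sample} shows that LTS solves at most $C\log(2+L)$ programs on average, and evaluates $Z$ at most $C\log((2+L)/\rho)$ further times on average. Neither bound depends on the rarity. By comparison, the implementation of BVJ solves its approximate problem once every $\gamma^{-\alpha_{\max}}$ samples, and hence $\Omega(L)$ times. We have not optimized the constants and make no claim about running times at moderate $\delta$.

\section{Conclusion}\label{sec:concl}

The optimal constant $T^*$ can be attained uniformly in the rarity, with few solutions of the allocation problem. With three or more arms, the best uniform remainder has order $(\log(1/\delta))^{1/3}$. The hard instance varies with $\delta$, so smaller remainders remain possible at a fixed instance or on narrower families. We leave open the best remainder for two arms and the best dependence on $K$ and $\kappa$.

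\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. \emph{ALT}.

Agrawal, S., Juneja, S., Shanmugam, K., and Suggala, A. S. (2023). Optimal best-arm identification in bandits with access to offline data. arXiv:2306.09048.

Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. \emph{Ann. Statist.} 35.

Bhattacharjee, A., Vijayan, S., and Juneja, S. (2023). Best arm identification in rare events. arXiv:2303.07627.

Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. \emph{SIAM J. Comput.} 29.

Degenne, R., Koolen, W. M., and M\'enard, P. (2019). Non-asymptotic pure exploration by solving games. \emph{NeurIPS}.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35.

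Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. \emph{COLT}.

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}.

Jin, T., Yang, Y., Tang, J., Xiao, X., and Xu, P. (2023). Optimal batched best arm identification. arXiv:2310.14129.

Jourdan, M., Degenne, R., Baudry, D., de Heide, R., and Kaufmann, E. (2022). Top two algorithms revisited. \emph{NeurIPS}.

Keener, R. (1984). Second order efficiency in the sequential design of experiments. \emph{Ann. Statist.} 12.

Lalley, S. P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. \emph{Ann. Probab.} 14.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

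Nguyen, N. and Dam, T. Q. (2026). Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951.

Orabona, F. (2026). Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821.

Poiani, R., Bernasconi, M., and Celli, A. (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.

\endgroup

\appendix

\section{Properties of $\mathcal K_{\inf}$ and of the lower bound problem}\label{app:kinf}

\subsection{Dual form and uniform estimates}

Let $f_i$ be as in Lemma~\ref{lem:kkt}. Put $\varepsilon_1=1$ and $\bar\lambda_1=1/x$. For $b\ne1$, put $\varepsilon_b=-1$ and $\bar\lambda_b=1/(B_b-x)$. We quote two results. By Honda and Takemura (2010), for any law $p_i$ on $[0,B_i]$ and $0<x<B_i$,
\begin{equation}\label{eq:dual}
f_i(x)=\max_{0\le\lambda\le\bar\lambda_i}\E_{p_i}\log\big(1+\lambda\varepsilon_i(X-x)\big).
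\end{equation}
By Theorem 3.3 of Ming et al.\ (2026), if $E_1,\dots,E_l$ are independent and nonnegative with means at most one, then
\begin{equation}\label{eq:ming}
\Pp\Big(\sup_{0\le u\le1}\sum_{s\le l}\log(1-u+uE_s)\ge z\Big)\le e^{-z}.
\end{equation}

For $g\ge0$ we have $KL(p_i,p')\ge\E_{p_i}\log g-(\E_{p'}g-1)$. Hence, for any law $p_i$, whenever $\lambda\ge0$ and $1+\lambda\varepsilon_i(\cdot-x)\ge0$ on $[0,B_i]$,
\begin{equation}\label{eq:tangent}
f_i(y)\ge\E_{p_i}\log\big(1+\lambda\varepsilon_i(X-x)\big)-\lambda\varepsilon_i(y-x)\qquad\text{for all }y.
\end{equation}
We often apply \eqref{eq:tangent} to arms $1$ and $b$ at the same $x$, with $n_1\lambda_1=n_b\lambda_b$. The terms in $y$ then cancel in $n_1f_1(y)+n_bf_b(y)$.

Now let $p$ be $\kappa$-regular. Each $p_i$ has an atom at zero, so the maximizer $\lambda_i(x)$ in \eqref{eq:dual} is unique. It is continuous in $x$, by uniqueness, Fatou's lemma and the continuity of the convex function $f_i$. By \eqref{eq:tangent}, $f_i$ is therefore continuously differentiable on $(0,B_i)$, with $f_i'=-\varepsilon_i\lambda_i$. Define the functions of $X$
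\[
Y=\lambda_i(x)\varepsilon_i(X-x),\qquad U_{i,x}=\log(1+Y),\qquad R_{i,x}=\frac{Y}{1+Y}.
\]
Put $x_+=(1+1/\kappa)\mu_1$ and
\[
I=[\mu_2/2,x_+],\qquad I_1=[\mu_2/2,\mu_1),\qquad I_b=(\mu_b,x_+].
\]
For $x\in I\setminus I_i$ we have $f_i(x)=0$ and $U_{i,x}=0$.

\begin{lemma}\label{lem:kinf}
Let $p$ be $\kappa$-regular, let $x,y\in I$, and let $X_1,\dots,X_l$ be independent samples of arm $i$.
\begin{enumerate}
\item[(a)] $\E U_{i,x}^2\le Cf_i(x)$, and $\E e^{\theta(U_{i,x}-f_i(x))}\le e^{C\theta^2f_i(x)}$ for $|\theta|\le1/2$.
\item[(b)] $x\lambda_1(x)\le\pi_1$, $|R_{1,x}|\le\kappa$, $\E R_{1,x}=0$ and $\E R_{1,x}^2\le Cf_1(x)$.
\item[(c)] $f_1$ is strictly convex on $(0,\mu_1]$. With $r=2(1+\kappa)^2$, the function $f_i^{-r}$ is convex on $I_i$.
\item[(d)] $\operatorname{Var}(U_{i,x}-U_{i,y})\le C|f_i(x)-f_i(y)|$. For every $t>0$,
\[
\E\sup_{x\in I}\Big(\frac{\sum_{s\le l}(U_{i,x}(X_s)-f_i(x))}{1+tf_i(x)}\Big)^2\le\frac{Cl}{t}.
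\]
\item[(e)] If $\hat f_i$ is computed from the empirical law, then $\Pp\big(l\hat f_i(x)-\sum_{s\le l}U_{i,x}(X_s)\ge z\big)\le2e^{-z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop subscripts. Optimality in \eqref{eq:dual} gives $\E R\ge0$, that is, $\E e^{-U}\le1$, with equality unless $\lambda=\bar\lambda$. For arm 1, the atom at zero rules out $\lambda=\bar\lambda$ and gives $(1-\pi_1)/(1-\lambda x)\le1$. Thus $\lambda x\le\pi_1$, and $1/\kappa\le1+Y\le1+2\kappa$ for $x\in I$. For a challenger and $x\le x_+$, we have $1+Y\le B_b/(B_b-x)\le\kappa^2$. In both cases $1+Y\le A:=(1+\kappa)^2$.

(a) For $u\le\log A$ we have $u^2e^{|u|/2}\le C(e^{-u}-1+u)$. Hence $\E[U^2e^{|U|/2}]\le Cf$. Now use $e^{\theta u}\le1+\theta u+\theta^2u^2e^{|u|/2}$.

(b) It remains to note that $R=1-e^{-U}$ and $e^{-U}\le\kappa$, so $|R|\le\kappa\min\{1,|U|\}$.

(c) For a challenger, $\lambda=\bar\lambda$ exactly when $\E[(B_b-x)/(B_b-X)]\le1$. This holds on a right-hand subinterval of $I_b$, possibly empty. There $U=\log((B_b-X)/(B_b-x))$, so $f''=f'^2$ and $U-f$ does not depend on $x$.

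Where $0<\lambda<\bar\lambda$, put $v=\E R^2$. Implicit differentiation of $\E[(X-x)/(1+Y)]=0$, together with $\E(1+Y)^{-2}=1+v$, gives
\begin{equation}\label{eq:deriv}
f''=f'^2(1+1/v),\qquad \partial_x(U-f)=f'R/v .
\end{equation}
In particular $f_1$ is strictly convex on $(0,\mu_1]$. For such $x\in I_i$,
\begin{equation}\label{eq:fv}
f\le\E[Y-R]=\E[R^2(1+Y)]\le Av .
\end{equation}
Since $f\le\log A$, we get $ff''\le2Af'^2=rf'^2$ in both regimes. As $f'$ is continuous, $f^{-r}$ is convex on $I_i$.

(d) The variable $U-f$ is continuous in $x$ and tends to zero as $x\to\mu_i$. (It vanishes identically if $\mu_i=0$.) By \eqref{eq:deriv} and \eqref{eq:fv}, its derivative on $I_i$ has $L^2$ norm at most $\sqrt A\,|f'|/\sqrt f$. Minkowski's inequality bounds the standard deviation of $U_x-U_y$ by $2\sqrt A\,|\sqrt{f(x)}-\sqrt{f(y)}|$, which gives the first claim. For the second, write the sum as the integral of its derivative from $\mu_i$ to $x$. Since $f$ increases away from $\mu_i$, the supremum has $L^2$ norm at most
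\[
\sqrt{Al}\int_0^\infty\frac{df}{\sqrt f\,(1+tf)}\le C\sqrt{l/t}.
\]

(e) For each endpoint $\lambda'\in\{0,\bar\lambda\}$, the variable $E=(1+\lambda'\varepsilon(X-x))/(1+Y)$ is nonnegative. Its mean is at most one, by first-order optimality in \eqref{eq:dual}. For any other $\lambda'\in[0,\bar\lambda]$, the same ratio equals $1-u+uE$ for one of the two endpoints and some $u\in[0,1]$. Apply \eqref{eq:ming} twice.
\end{proof}

\begin{lemma}\label{lem:T}
Every instance with a unique best arm has $Z(p,\one)\ge\rho^2\mu_1/(16\Bm)$. If it is $\kappa$-regular, then
\[
\frac1\kappa\le\frac{\Bm}{\kappa\mu_1}\le T^*\le\frac{16K\Bm}{\rho^2\mu_1}.
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:tangent} with $x=(\mu_1+\mu_2)/2$ and $\lambda=\rho/(8\Bm)$ for every arm. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\E(X-x)^2\le2\Bm\mu_1$. So each expectation is at least $\rho^2\mu_1/(32\Bm)$. This gives the first claim and the upper bound on $T^*$. For the lower bound,
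\[
V^*\le f_b(\mu_1)\le\frac{\mu_1}{B_b-\mu_1}\le\frac{\kappa\mu_1}{B_b},\qquad
V^*\le f_1(\mu_2)\le\lambda_1(\mu_2)\mu_1\le\frac{\pi_1\mu_1}{\mu_2}\le\frac{\kappa\mu_1}{B_1}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kkt}}

Since $Z(p,n)=0$ when a coordinate of $n$ vanishes, $n^*$ is positive. For positive $n$, the function $n_1f_1+n_bf_b$ is strictly convex on $(0,\mu_1]$, diverges at $0$, and has positive derivative at $\mu_1$. It therefore has a unique minimizer $x_b\in(0,\mu_1)$, where its derivative vanishes. By the envelope theorem, the minimum is differentiable in $(n_1,n_b)$ with gradient $(f_1(x_b),f_b(x_b))$.

The Karush--Kuhn--Tucker conditions at $n^*$ give multipliers $q_b\ge0$ with $q_bf_b(x_b)=1$ and $\sum_bq_bf_1(x_b)=1$. Every $q_b$ is then positive, so all the constraints are tight. Put $s_b=n_b^*f_b(x_b)$, which lies in $(0,1)$. Finally $n_1^*f_1(\mu_2)\ge Z(p,n^*)=1>n_1^*f_1(x_b)$, so $x_b>\mu_2$. \qed

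\subsection{Proof of Lemma~\ref{lem:growth}}

Let $|u_i|\le c$, with $c$ small, and put
\[
a_i=(1+u_i)^{-r},\qquad \bar a_b=(1-s_b)a_1+s_ba_b,\qquad \theta_b=n_1^*\lambda_1(x_b)=n_b^*\lambda_b(x_b).
\]
Define $y_b$ by
\[
r\theta_b(y_b-x_b)=(1-s_b)(a_1/\bar a_b-1)=-s_b(a_b/\bar a_b-1).
\]
Convexity gives $(1-s_b)/\theta_b=f_1(x_b)/\lambda_1(x_b)\le\mu_1$. So $|y_b-x_b|\le\mu_1/(2\kappa)$ for small $c$, and $y_b\in I$.

For $i\in\{1,b\}$, the tangent to $f_i^{-r}$ at $x_b$ takes the value $f_i(x_b)^{-r}a_i/\bar a_b$ at $y_b$. By Lemma~\ref{lem:kinf}(c),
\[
f_i(y_b)\le f_i(x_b)\,\bar a_b^{1/r}(1+u_i).
\]
This also holds if $y_b\notin I_i$, because the left side is then zero.

Insert these bounds in $1\le n_1f_1(y_b)+n_bf_b(y_b)$, multiply by $q_b\bar a_b^{-1/r}$, and sum over $b$. Lemma~\ref{lem:kkt} and the inequality $a^{-1/r}\ge1-(a-1)/r$ give
\[
\sum_in_i(1+u_i)\ge\sum_bq_b\bar a_b^{-1/r}\ge\sum_in_i^*\Big(1-\frac{a_i-1}{r}\Big)\ge\sum_in_i^*(1+u_i-Cu_i^2).
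\]
Take $u_i=c(n_i^*-n_i)/(n_i^*+n_i)$, with $Cc\le1/2$. Then
\[
|n|-|n^*|\ge\frac c2\sum_i\frac{(n_i-n_i^*)^2}{n_i+n_i^*}\ge\frac c2\,\dd(n,n^*).
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $k=K-1$, $h=L^{1/3}$, $s=1/h$ and $a=s^2/100$, and $L$ is large.

\medskip\noindent\textbf{Step 1: The instance.}
Arm 1 is Bernoulli with mean $\mu_1=(1+s)\gamma$. Let $f(x)$ be its divergence from the Bernoulli law of mean $x$, and put $f=f(\gamma)$. The standard bounds on the binary divergence give $\gamma s^2/4\le f\le2\gamma s^2$. Every challenger pays $a$ with probability $\pi$ and zero otherwise, where $\pi$ solves
\[
\pi\log(1-a)-\log(1-\gamma)=kf .
\]
Then $0<\pi\le2\gamma/a\le1/2$, and the common mean $\mu_2=\pi a$ satisfies
\[
(1-a)(\gamma-kf)\le\mu_2\le\gamma+\gamma^2-kf\le\gamma(1-s^2/4).
\]
So the instance is $2$-regular and satisfies the stated bounds on $\pi_i$ and $\rho$.

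Apply \eqref{eq:tangent} at $x=\gamma$ with $\lambda_1=s/(1-\gamma)$ and $\lambda_b=1/(1-\gamma)$. The two expectations are $f$ and $kf$. The weights with $w_b=sw_1$ and $w_1+kw_b=1$ then give $V^*\ge f$.

\medskip\noindent\textbf{Step 2: Changes of measure.}
Let $|x-\gamma|\le a\gamma$, so that $x\ge\mu_2/(1-a)$. Consider the law with mass $(1-x)(1-\pi)$ at $0$, mass $(1-x)\pi/(1-a)$ at $a$, and the rest at $1$. The first two masses add up to $(1-x)(1+\mu_2/(1-a))\le1$, and the mean is $x$. The log-likelihood ratio of $p_b$ against this law is $\log((1-X)/(1-x))$.

Give arm $b$ this law, and make arm 1 Bernoulli with mean $x$. Let $S_b(x)$ be the log-likelihood ratio of $p$ against this alternative at time $\tau$. If the mean of arm 1 is lowered slightly below $x$, arm $b$ becomes the unique best arm. Changing measure to that instance, using $\delta$-correctness, and letting the mean rise to $x$, we obtain
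\[
\Pp(S_b(x)<L-z)\le\delta+e^{-z},\qquad \Pp(S_b(x)<-z)\le e^{-z}\qquad(z\ge0).
\]
Integrating these bounds gives
\begin{equation}\label{eq:under}
\E(L-S_b(x))_+\le L\delta+2\le3 .
\end{equation}

Suppose the theorem fails. Then there is a sequence of values $\delta\to0$, of admissible $\gamma$, and of $\delta$-correct algorithms, along which $f\E[\tau]\le L+o(h)$. Let $N_i$ be the number of pulls of arm $i$. Wald's identity gives $\E S_b(\gamma)=f\E N_1+kf\E N_b$, so $\sum_b\E S_b(\gamma)=kf\E[\tau]$. With \eqref{eq:under}, this yields
\begin{equation}\label{eq:tight}
\E|S_b(\gamma)-L|=o(h)\qquad\text{for every }b\ne1 .
\end{equation}

\medskip\noindent\textbf{Step 3: The allocation is rigid.}
Fix $0<\epsilon\le1/100$ and put $d=\epsilon\gamma s^2$. A sample of arm 1 contributes to $S_b(\gamma\pm d)-S_b(\gamma)$ a term with second moment $O(\gamma s^4)$ and with mean
\[
f(\gamma\pm d)-f=\mp\frac{ds}{1-\gamma}+O(d^2/\gamma).
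\]
A sample of arm $b$ contributes the constant $\pm d/(1-\gamma)+O(d^2)$. Therefore
\[
S_b(\gamma\pm d)-S_b(\gamma)=\pm\frac{d(N_b-sN_1)}{1-\gamma}+O(\tau d^2/\gamma)+M_\pm ,
\]
where $M_\pm$ are stopped centered sums. Wald's second identity gives $\E M_\pm^2\le C\gamma s^4\E[\tau]\le Ch$. Also $\E[\tau]d^2/\gamma\le C\epsilon^2h$.

Using both signs together with \eqref{eq:under} and \eqref{eq:tight}, we get $d\,\E|N_b-sN_1|\le C\epsilon^2h+o(h)$. Divide by $\epsilon$, pass to the limit along the sequence, and then let $\epsilon\to0$. This gives
\begin{equation}\label{eq:rigid}
f\,\E|N_b-sN_1|=o(h).
\end{equation}

Every increment of $S_b(\gamma)$ has conditional variance $O(f)$, so $S_b(\gamma)=f(N_1+kN_b)+O_{\Pp}(\sqrt L)$. By \eqref{eq:tight} and \eqref{eq:rigid}, $fN_1/L\to1$ in probability. Put $n=\lceil sL/f\rceil$, so that $fn\sim h^2$. By \eqref{eq:rigid} again, $N_b/n\to1$ in probability.

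\medskip\noindent\textbf{Step 4: The noise is not cancelled.}
Represent each arm by an infinite sequence of independent rewards. Let $G_b(l)$ be the centered sum of $\log(1-X)$ over the first $l$ rewards of arm $b$. Its summands are bounded, and their variance $\pi(1-\pi)\log^2(1-a)$ lies between $cf$ and $Cf$. The terms from arm 1 cancel in the difference
\[
S_2(\gamma)-S_3(\gamma)=kf(N_2-N_3)+G_2(N_2)-G_3(N_3).
\]
By \eqref{eq:tight} and \eqref{eq:rigid}, $G_2(N_2)-G_3(N_3)=o_{\Pp}(h)$. Since $N_b/n\to1$ in probability, Kolmogorov's maximal inequality gives $G_b(N_b)-G_b(n)=o_{\Pp}(h)$. Hence $G_2(n)-G_3(n)=o_{\Pp}(h)$.

But $G_2(n)-G_3(n)$ is a sum of independent, centered, uniformly bounded variables, with total variance at least $ch^2\to\infty$. This contradicts the central limit theorem. \qed

\section{Proof of $\delta$-correctness of LTS}\label{app:correct}

Let $p$ be any instance with unique best arm 1. Let $\hat p$ be computed from fixed numbers $l_i$ of samples. If its best arm is $a\ne1$, then taking $b=1$ and $x=\mu_a$ in \eqref{eq:Z} shows that
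\[
Z(\hat p,(l_i)_i)\le l_a\KL(\hat p_a,\mu_a)+l_1\KU(\hat p_1,\mu_1).
\]
Apply \eqref{eq:dual} and \eqref{eq:ming} with $E=X/\mu_a$ and with $E=(B_1-X)/(B_1-\mu_1)$. Each of the two terms is at least $z$ with probability at most $e^{-z}$. (A term vanishes if the corresponding mean is $0$ or $B_i$.) The terms are independent, so
\begin{equation}\label{eq:wrong}
\Pp\big(l_a\KL(\hat p_a,\mu_a)+l_1\KU(\hat p_1,\mu_1)\ge z\big)\le(1+z)e^{-z}.
\end{equation}

Condition on $t$, and take a union bound over $a$ and the at most $Q^2$ values of $(N_a,N_1)$. The attempt at level $\Lambda$ names a wrong arm with probability at most $KQ^2(1+\beta)e^{-\beta}$. This is at most $e^{-\Lambda}$, since $1+\beta\le K^2Q$. The total error probability is at most $\sum_{k\ge1}e^{-L-k}<\delta$.

It remains to check termination. Since $\mu_1>0$, $\sigma$ is almost surely finite. Apply the first claim of Lemma~\ref{lem:T} to the empirical instance of $l$ samples per arm. By the law of large numbers there is $c_p>0$ such that $\Pp(Z(\hat p,l\one)\ge c_pl)\to1$ as $l\to\infty$. So each pilot ends almost surely. An attempt is abandoned only if $Z(\hat p^{Q\one},tQ\one)<\beta$. Since $Q/\beta\to\infty$, the probability of this tends to zero as $\Lambda\to\infty$, uniformly in $t\ge1$. Hence LTS stops almost surely. \qed

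\section{Sample complexity guarantee for LTS}\label{app:sample}

Let $p$ be $\kappa$-regular. We analyse one attempt, and sum over the attempts at the end.

\subsection{The pilot}

\begin{lemma}\label{lem:pilot}
We have $\Pp(t\notin[cT^*,CT^*])\le Ce^{-ch}$ and $\E t^2\le C(T^*)^2$. On average the pilot uses at most $CT^*(h+\LL)$ samples and $C\log(h/\rho)$ stages.
\end{lemma}

\begin{proof}
Let $\hat Z=Z(\hat p,l\one)$ be computed from $l$ samples per arm. We first show that
\begin{equation}\label{eq:pilot}
\Pp(\hat Z\ge z)\le Ce^{-z/4+Cl/T^*},\qquad \Pp(\hat Z<z)\le Ke^{z-cl/T^*}.
\end{equation}
For the first bound, \eqref{eq:wrong} covers the case of a wrong empirical best arm. Otherwise choose $b$ with $q_b\ge T^*/K$. Then $f_1(x_b)+f_b(x_b)\le2K/T^*$ and $\hat Z\le l\hat f_1(x_b)+l\hat f_b(x_b)$. Apply Lemma~\ref{lem:kinf}(e) at level $z/4$ to each of the two arms, and Lemma~\ref{lem:kinf}(a) with $\theta=1/2$ to the sum of their terms $U_{i,x_b}$.

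For the second bound, put $w=n^*/T^*$. By \eqref{eq:tangent},
\[
\hat Z\ge\min_b\psum w_i\sum_{s\le l}U_{i,x_b}(X_{i,s}).
\]
Each of these sums has mean $l/T^*$. Apply Lemma~\ref{lem:kinf}(a) with $\theta=-cw_i$.

Put $t_k=2^k\sigma/z_k$, so that $3/2\le t_{k+1}/t_k\le2$. Condition on $\sigma$. By \eqref{eq:pilot}, a stage with $t_k\le cT^*$ ends the pilot with probability at most $Ce^{-z_k/5}$. These bounds sum to at most $Ce^{-h/5}$. A stage with $t_k\ge CT^*$ fails to end the pilot with probability at most $Ke^{-cht_k/T^*}$.

Wald's identity and Lemma~\ref{lem:T} give $\E\sigma\le(K+1)\Bm/\mu_1\le CT^*$. The tail of $\sigma$ is submultiplicative, because rewards are nonnegative. Hence $\Pp(\sigma>yT^*)\le2e^{-cy}$. Since $t_1=2\sigma/h$, considering the last stage with $t_k\le yT^*$ shows that $\Pp(t>yT^*+1)\le Ce^{-chy}$ for $y\ge C$. As $T^*\ge1/\kappa$, the first two claims follow.

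If $k$ is the last stage, the pilot uses at most $2Ktz_k$ samples. By Lemma~\ref{lem:T},
\[
(3/2)^{k-1}\le\frac t{t_1}\le C\cdot\frac t{T^*}\cdot\frac h{\rho^2}\cdot\frac{\Bm}{\mu_1\sigma}.
\]
Markov's inequality for the total reward gives $\Pp(\Bm/(\mu_1\sigma)\ge y)\le K/y$. Thus $\E k\le C\log(h/\rho)$ and $\E z_k^2\le C(h+\LL)^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A good event}

Until Section~\ref{app:sum}, we condition on a value $t\in[cT^*,CT^*]$ and assume $\Lambda\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(K,\kappa)$ is large. Put $H=12\log Q$ and $\eta=H/\sqrt h$. Then $ch^3\le\beta\le Ch^3$, and $J\eta$ is as small as we wish. Measure everything in blocks:
\[
F_i=tf_i,\qquad \nu=\beta n^*/t,\qquad \bar q_b=q_b/t,\qquad m_i=\lceil\nu_i\rceil+h .
\]
Then $m\in\mathcal N$, $|m|\le Ch^3$ and $\sum_b\bar q_b\le C$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:scaled}
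\begin{gathered}
\nu_1F_1(x_b)=\beta(1-s_b),\qquad \nu_bF_b(x_b)=\beta s_b,\qquad \nu_b=\beta\bar q_bs_b,\\
\bar q_bF_b(x_b)=\textstyle\sum_{b'}\bar q_{b'}F_1(x_{b'})=1,\qquad |\nu|=\beta\sum_b\bar q_b=\beta T^*/t .
\end{gathered}
\end{equation}
Since the optimal weights are at most one, we also have
\begin{equation}\label{eq:Flower}
F_1(x)+F_b(x)\ge tV^*\ge c\qquad(x\in I,\ b\neq 1).
\end{equation}

For $n\in\mathcal N$, let $y_b(n)$ minimize $n_1F_1+n_bF_b$ over $I$. Let $\mathcal X$ consist of all the points $y_b(n)$ and $x_b$. This set is deterministic and has at most $2KQ^2$ elements. For an integer $l\ge1$, define
\[
M_i(l,x)=\sum_{s\le tl}\big(U_{i,x}(X_{i,s})-f_i(x)\big),\qquad
W_i(l)=\Big(\frac{M_i(l,x)}{1+F_i(x)}\Big)_{x\in\mathcal X},
\]
and let $\|\cdot\|$ be the maximum norm. Let $\mathcal G$ be the event that the following hold for all $i$, all $h\le l\le Q$ and all $x\in\mathcal X$, where hats refer to the first $tl$ samples:
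\begin{gather*}
\|W_i(l)\|\le H\sqrt l,\qquad tl\hat f_i(x)\le lF_i(x)+M_i(l,x)+H,\\
\hat\mu_1\le x_+,\qquad\hat\mu_2\ge\mu_2/2,\qquad\hat\pi_1\le2\pi_1,\qquad\hat\pi_i\le1-1/(2\kappa).
\end{gather*}

For given $i,l,x$, the first line fails with probability at most $Ce^{-H/2}$. This follows from Lemma~\ref{lem:kinf}(a) with $\theta=\pm1/(2\sqrt l(1+F_i(x)))$ and from Lemma~\ref{lem:kinf}(e). Next, $tl\ge ch\Bm/\mu_1$, $\mu_2\ge\mu_1/\kappa$ and $\pi_1\ge\mu_1/B_1$. By the multiplicative Chernoff bounds, the second line fails with probability at most $Ce^{-ch}$. Hence
\begin{equation}\label{eq:good}
\Pp(\mathcal G^c)\le CQ^{-3}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
On $\mathcal G$, for every $N\in\mathcal N$, the instance $\hat p^N$ is $4\kappa^2$-regular with best arm 1, and $\Psi^N(\one)\ge c$. Moreover,
\begin{align}
\Psi^N(n)&\ge\min_b\psum n_i\Big[F_i(y_b(n))+\frac{M_i(N_i,y_b(n))}{N_i}\Big]&&(n\in\mathcal N),\label{eq:low}\\
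\Psi^N(n)&\le\psum n_i\Big[F_i(x)+\frac{M_i(N_i,x)+H}{N_i}\Big]&&(n\ge0,\ b\ne1,\ x\in\mathcal X).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
First read $\Psi^N$ as the expression \eqref{eq:Z} with $a=1$. Then \eqref{eq:up} follows from the definition of $\mathcal G$.

The joint minimum over $b$ and $x$ is unchanged if $x$ is restricted to $I$. Indeed, since $\hat\mu_1\le x_+$, a point $x>x_+$ gives at least the value at $x_+$. Since $\hat\mu_2\ge\mu_2/2$, a point $x<\mu_2/2$ gives at least the value for $b=2$ at $\mu_2/2$. Now apply \eqref{eq:tangent} to the empirical laws at $y_b(n)$, with the true multipliers $\lambda_i(y_b(n))$. The linear terms add up to a nonnegative function on $I$, by the optimality of $y_b(n)$. This proves \eqref{eq:low}.

On $\mathcal G$ we have $\|W_i(N_i)\|/N_i\le\eta$. So \eqref{eq:low} at $n=h\one$ and \eqref{eq:Flower} give $\Psi^N(\one)\ge c$. In particular, arm 1 is the unique empirical best arm, which justifies our reading of $\Psi^N$. Regularity follows from the second line in the definition of $\mathcal G$.
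\end{proof}

\subsection{The best allocation in hindsight}

We compare the algorithm with the problem defined by the first $m$ blocks, whether or not the algorithm observes them all. Write $\Psi^\circ=\Psi^m$. On $\mathcal G$, let $n^\circ$ minimize $|n|$ over real $n\ge0$ with $\Psi^\circ(n)\ge\beta$. Then $|n^\circ|\le Ch^3$, and Lemma~\ref{lem:growth} applied to $\hat p^m$ gives
\begin{equation}\label{eq:growth}
\Psi^\circ(n)\ge\beta\quad\Longrightarrow\quad\dd(n,n^\circ)\le C(|n|-|n^\circ|).
\end{equation}

Let $b_0$ minimize $s_b$, and let $\hat\E$ denote the average over the first $tm_1$ samples of arm 1. Define
\begin{gather*}
\xi_b=\psum\frac{\nu_i}{m_i}M_i(m_i,x_b),\qquad \xi_0=\frac{\nu_1}{m_1}M_1(m_1,x_{b_0}),\qquad\bar\xi=\sum_b\bar q_b\xi_b,\\
\zeta_b=\frac{\nu_b}{m_b}M_b(m_b,x_b)+t\nu_1\hat\E R_{1,x_b},\qquad \chi_b=t\nu_1\hat\E R_{1,x_b}^2 .
\end{gather*}
Let $\Xi$ be the least number $\ge1$ such that, for all $b\ne1$, all $i$ and all $l\ge1$,
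\begin{gather}
|\xi_0|\le\Xi\sqrt\beta,\qquad|\zeta_b|\le\Xi\sqrt\beta,\qquad\chi_b\le\Xi^2\beta,\qquad|\xi_b-\xi_0|\le\Xi\sqrt{\beta s_b},\label{eq:Xi1}\\
\|W_i(l)-W_i(m_i)\|\le\Xi h\big(1+|l-m_i|/h^2\big)^{2/3}.\label{eq:Xi2}
\end{gather}
We claim that
\begin{equation}\label{eq:moments}
\E\bar\xi=0,\qquad\E\bar\xi^2\le C\beta,\qquad\E\Xi^2\le C .
\end{equation}
Each $\xi_b$ is centered. Lemma~\ref{lem:kinf}(a,b) and \eqref{eq:scaled} bound $\E\xi_0^2$, $\E\xi_b^2$, $\E\zeta_b^2$ and $\E\chi_b$ by $C\beta$. By Lemma~\ref{lem:kinf}(a,d),
\[
\E(\xi_b-\xi_0)^2\le C\nu_bF_b(x_b)+C\nu_1|F_1(x_b)-F_1(x_{b_0})|\le C\beta s_b .
\]
By Lemma~\ref{lem:kinf}(d) and Doob's inequality, applied forwards and backwards from $m_i$,
\[
\E\max_{|l-m_i|\le2^kh^2}\|W_i(l)-W_i(m_i)\|^2\le C2^kh^2\qquad(k\ge0).
\]
So \eqref{eq:Xi2} contributes at most $C\sum_k2^k2^{-4k/3}\le C$ to $\E\Xi^2$. This proves \eqref{eq:moments}.

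\begin{lemma}\label{lem:hindsight}
There is $c_0=c_0(K,\kappa)\in(0,1]$ such that, on $\mathcal G\cap\{\Xi\le c_0h\}$,
\[
|n^\circ|\le|\nu|-\bar\xi+C\Xi^2h,\qquad\dd(n^\circ,m)\le C\Xi^2h .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A feasible allocation.}
Let $u_b$ be the point of $[-1/h,1/h]$ nearest to $-(\xi_b-\xi_0)/(\beta s_b)$. By \eqref{eq:Xi1},
\begin{equation}\label{eq:clip}
|\xi_b-\xi_0+u_b\beta s_b|\le\big(\Xi\sqrt{\beta s_b}-\beta s_b/h\big)_+\le\Xi^2h/4 .
\end{equation}
Put $n_1=\nu_1$ and $n_b=(1+u_b)\nu_b$. For the pair $(1,b)$, apply \eqref{eq:tangent} to $\hat p^m$ at $x_b$, with multipliers $(1+u_b)\lambda_1(x_b)$ and $\lambda_b(x_b)$. These are admissible by Lemma~\ref{lem:kinf}(b), since $h$ is large, and the linear terms cancel. For arm 1,
\[
\log(1+(1+u_b)Y)=U+\log(1+u_bR)\ge U+u_bR-u_b^2R^2 .
\]
With \eqref{eq:Xi1} and \eqref{eq:clip}, this gives
\[
\Psi^\circ(n)\ge\min_b\big[\beta+\xi_b+u_b\beta s_b+u_b\zeta_b-u_b^2\chi_b\big]\ge\beta':=\beta+\xi_0-C\Xi^2h .
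\]
If $c_0$ is small, then $|\beta'-\beta|\le\beta/2$ and $\beta/\beta'=1-\xi_0/\beta+O(\Xi^2h/\beta)$. The allocation $\tilde n=(\beta/\beta')n$ satisfies $\Psi^\circ(\tilde n)\ge\beta$.

By \eqref{eq:scaled} and \eqref{eq:clip},
\[
|n|-|\nu|=\sum_b\bar q_bu_b\beta s_b=-\bar\xi+\xi_0|\nu|/\beta+O(\Xi^2h).
\]
This quantity is also $O(\Xi\sqrt\beta)$, because $|u_b\beta s_b|\le|\xi_b-\xi_0|$. When we multiply $|n|$ by $\beta/\beta'$, the two terms in $\xi_0|\nu|/\beta$ cancel and the cross terms are $O(\Xi^2h)$. Thus
\begin{equation}\label{eq:tilde}
|\tilde n|\le|\nu|-\bar\xi+C\Xi^2h,\qquad
\dd(\tilde n,\nu)\le C|\nu|\big(h^{-2}+\Xi^2h/\beta\big)\le C\Xi^2h .
\end{equation}
The first claim follows, since $|n^\circ|\le|\tilde n|$.

\textbf{Step 2: This allocation is nearly optimal.}
Use \eqref{eq:up} with $N=m$, $n=n^\circ$ and $x=x_b$. Multiply by $\bar q_b$ and sum. By \eqref{eq:scaled},
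\[
|\nu|\le|n^\circ|+\bar\xi+\sum_b\bar q_b\psum\frac{(n_i^\circ-\nu_i)M_i(m_i,x_b)+Hn_i^\circ}{m_i}.
\]
Put $D=h+\dd(n^\circ,m)$. We have
\[
\bar q_b|M_i(m_i,x_b)|\le CH\sqrt{m_i},\qquad |n_i^\circ-\nu_i|\le2\sqrt{Dm_i}+3D,\qquad n_i^\circ\le2m_i+2D .
\]
Since $m_i\ge h$ and $D\ge h$, the double sum is at most $C\eta D$. Hence $|\tilde n|-|n^\circ|\le C(\Xi^2h+\eta D)$. Now \eqref{eq:growth}, \eqref{eq:tilde} and $\dd(\nu,m)\le K(h+1)$ give $D\le C(\Xi^2h+\eta D)$. As $\eta$ is small, $D\le C\Xi^2h$.
\end{proof}

\subsection{Tracking the best allocation in hindsight}

The next lemma says that a change in the data can be offset by a few more blocks of every arm. For $D\ge h$ and a large constant $C_0$, put
\[
d(D)=\big\lceil C_0\big(\Xi h^{2/3}D^{1/3}+\eta D\big)\big\rceil\ge h .
\]

\begin{lemma}\label{lem:transfer}
On $\mathcal G$, let $N$, $N'$, $n$ and $n+d\one$ lie in $\mathcal N$. Then $\Psi^N(n+d\one)\ge\Psi^{N'}(n)$ in each of the following cases:
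\begin{enumerate}
\item[(a)] $d\ge C_0\eta|n|$;
\item[(b)] one of $N,N'$ equals $m$, each of $\dd(N,m)$, $\dd(N',m)$, $\dd(n,m)$ is at most $D$, and $d\ge d(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\omega_i=n_i\Big(\Big\|\frac{W_i(N_i)}{N_i}-\frac{W_i(N_i')}{N_i'}\Big\|+\frac H{N_i'}\Big).
\]
Take the $b$ that attains the minimum in \eqref{eq:low} for $n+d\one$, and put $x=y_b(n+d\one)$. Subtracting \eqref{eq:up} for $\Psi^{N'}(n)$ at the same $b$ and $x$ gives
\[
\Psi^N(n+d\one)-\Psi^{N'}(n)\ge\psum\big[dF_i(x)-(d\eta+\omega_i)(1+F_i(x))\big].
\]
By \eqref{eq:Flower}, this is nonnegative once $d\ge C\max_i\omega_i$. On $\mathcal G$ we always have $\omega_i\le3\eta n_i$, which proves (a).

For (b), first suppose $m_i<4D$. Then $n_i\le9D$, so $\omega_i\le27\eta D$. Now suppose $m_i\ge4D$, and let $l$ be the $i$-th coordinate of the other one of $N,N'$. Then $l$ and $n_i$ lie in $[m_i/4,9m_i/4]$, and $|l-m_i|\le3\sqrt{Dm_i}\le Ch^2\sqrt{D/h}$. By \eqref{eq:Xi2},
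\[
\omega_i\le9\Big(\|W_i(l)-W_i(m_i)\|+\|W_i(m_i)\|\frac{|l-m_i|}{m_i}+H\Big)\le C\Xi h(D/h)^{1/3}+CH\sqrt D .
\]
Finally, $H\sqrt D\le\eta D$.
\end{proof}

\begin{lemma}\label{lem:track}
On $\mathcal G$, the attempt names an arm, and its final allocation satisfies $|N|\le|\nu|-\bar\xi+C\Xi^2h$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A crude bound.}
Since $\Psi^{N^0}(\one)\ge c$, the first planning problem is feasible and $|n^0|\le Ch^3$. We have $N^{j+1}\le n^j$. By Lemma~\ref{lem:transfer}(a) and induction, every planning problem is feasible and $|n^{j+1}|\le(1+C\eta)|n^j|+Ch$. As $J\eta\le1$, we get $|n^j|\le Ch^3$ for all $j$. Here and below, every allocation we use has size $O(h^3)$, so the cap $Q$ plays no role.

Since $\Psi^N(\one)\ge c$, the stopping test succeeds once $2^kh\ge Ch^3$. So the attempt names an arm with $|N|\le Ch^3$. Because $|\bar\xi|\le C\Xi\sqrt\beta$, this proves the lemma when $\Xi>c_0h$. Assume from now on that $\Xi\le c_0h$.

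\textbf{Step 2: One round.}
Let $\bar n^j$ minimize $|n|$ over $\{n\in\mathcal N:n\ge N^j,\ \Psi^\circ(n)\ge\beta\}$. Put
\[
e_j=|\bar n^j|-|n^\circ|,\qquad D_j=\dd(N^j,m),\qquad E_j=e_j+\Delta_j+\Xi^2h .
\]
Thus $e_j\ge0$ measures the blocks wasted before round $j$, and it is nondecreasing in $j$. Let
\[
D=h+\max\{D_j,\ \dd(n^j,m),\ \dd(\bar n^j,m)\},\qquad d_j=d(D).
\]
Lemma~\ref{lem:transfer}(b) gives $\Psi^{N^j}(\bar n^j+d_j\one)\ge\beta$ and $\Psi^\circ(n^j+d_j\one)\ge\beta$. With \eqref{eq:growth}, these imply
\begin{equation}\label{eq:round}
|n^j|\le|n^\circ|+e_j+2Kd_j,\qquad e_{j+1}\le e_j+3Kd_j,\qquad\dd(n^j,n^\circ)\le C(e_j+d_j).
\end{equation}
Also $\dd(\bar n^j,n^\circ)\le Ce_j$ and $\dd(N^{j+1},n^j)\le C\Delta_j$. By Lemma~\ref{lem:hindsight},
\begin{equation}\label{eq:D}
D\le D_j+C(E_j+d_j),\qquad D_{j+1}\le C(E_j+d_j).
\end{equation}

For any fixed $\epsilon>0$ and large $\Lambda_0$, Young's inequality gives $d_j\le\epsilon D+C_\epsilon\Xi^2h$. For small $\epsilon$, the first bound in \eqref{eq:D} then gives $d_j\le2\epsilon D_j+C_\epsilon E_j$, and the second gives $D_{j+1}\le D_j/4+CE_j$. Now $E_j\le2E_{j+1}$, and $D_0\le|m|\le C\Delta_0$. By induction $D_j\le CE_j$ for all $j$, with one constant $C$. Hence $D\le CE_j$, and
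\begin{equation}\label{eq:dj}
d_j\le C\big(\Xi h^{2/3}E_j^{1/3}+\eta E_j\big).
\end{equation}

\textbf{Step 3: Early rounds do not overshoot.}
Call round $j$ early if $\Delta_j\ge C_1\Xi^2h$, where $C_1$ is a large constant, and late otherwise. Suppose that $N^j\le\max\{n^\circ,h\one\}$, which holds for $j=0$. Then $e_j\le K(h+1)$. If round $j$ is early, then $E_j\le C\Delta_j$, and \eqref{eq:round} and \eqref{eq:dj} give
\[
\dd(n^j,n^\circ)\le C\big(C_1^{-2/3}+\eta\big)\Delta_j\le\Delta_j .
\]
Thus $\sqrt{n_i^j}-\sqrt{\Delta_j}\le\sqrt{n_i^\circ}$ for every $i$, and $N^{j+1}\le\max\{n^\circ,h\one\}$. By induction, $e_j\le K(h+1)$ at the first late round.

\textbf{Step 4: Late rounds waste little.}
Put $g_j=e_j+\Xi^2h$. In a late round $E_j\le Cg_j$, so \eqref{eq:round} and \eqref{eq:dj} give
\[
g_{j+1}\le g_j\big(1+C\Xi^{-1/3}+C\eta\big).
\]
There are at most $\min\{J+1,\,C\log(2\Xi)\}$ late rounds. The product of the factors is therefore at most $\exp\big(C\Xi^{-1/3}\log(2\Xi)+C(J+1)\eta\big)\le C$. Round $J$ is late, so $E_J\le C\Xi^2h$. It follows that $d_J$, $\dd(n^J,m)$ and $|n^J|-|n^\circ|$ are all at most $C\Xi^2h$.

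\textbf{Step 5: Stopping.}
Let $y=2^kh\ge\Xi^2h$ and $N=n^J+y\one$. Both $\dd(N,m)$ and $\dd(n^J+d_J\one,m)$ are at most $Cy$. By Lemma~\ref{lem:transfer}(b),
\[
\Psi^N\big(n^J+(d_J+d(Cy))\one\big)\ge\Psi^\circ(n^J+d_J\one)\ge\beta .
\]
For a large constant $C_2$, we have $d_J+d(Cy)\le y$ whenever $y\ge C_2\Xi^2h$, and then $\Psi^N(N)\ge\beta$. So the attempt ends with $y\le2C_2\Xi^2h$ and $|N|\le|n^\circ|+C\Xi^2h$. Lemma~\ref{lem:hindsight} completes the proof.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}\label{app:sum}

Let $\Lambda\ge\Lambda_0$. We always have $|N|\le KQ$. For $t\in[cT^*,CT^*]$, Lemma~\ref{lem:track}, \eqref{eq:good} and \eqref{eq:moments} give
\[
\E\big[|N|\,\big|\,t\big]\le|\nu|+Ch+C\sqrt{\beta Q^{-3}}+CQ^{-2}\le\beta T^*/t+Ch .
\]
Here we used $-\E[\bar\xi;\mathcal G]=\E[\bar\xi;\mathcal G^c]$ and the Cauchy--Schwarz inequality. By Lemma~\ref{lem:pilot}, the other values of $t$ contribute at most $CQT^*e^{-ch}\le CT^*$ to $\E[t|N|]$.

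Add the cost of the pilot and use $\beta\le\Lambda+Ch$. The attempt uses on average at most
\begin{equation}\label{eq:attempt}
T^*\big(\Lambda+C\Lambda^{1/3}+C\,\LL\big)
\end{equation}
samples. It is abandoned with probability at most $CQ^{-3}+Ce^{-ch}\le1/\Lambda$. For $1\le\Lambda<\Lambda_0$, the cap $Q$ is bounded by a constant, so \eqref{eq:attempt} follows from Lemma~\ref{lem:pilot} alone.

The attempts use independent samples. Suppose that $L+1\ge\Lambda_0\ge2$. The first attempt is bounded by \eqref{eq:attempt} with $\Lambda=L+1$, and the later ones contribute at most
\[
\sum_{k\ge2}(L+1)^{-(k-1)}\,CT^*\big(L+k+\LL\big)\le CT^*\,\LL .
\]
If instead $L+1<\Lambda_0$, then at most $\Lambda_0$ attempts precede the first one with $\Lambda\ge\Lambda_0$, and the same estimates bound the total by $CT^*\,\LL$. This proves Theorem~\ref{thm:upper}.

Each attempt solves $J+1$ programs and makes $O(\log h)$ stopping tests, and Lemma~\ref{lem:pilot} bounds its expected number of pilot stages. The same summation over attempts gives the counts stated in Section~\ref{sec:alg}. \qed

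\end{document}
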